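\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cell}{\operatorname{Cell}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Exact furthest neighbors from $n^{2/3}$ candidates, in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Curtin and Gardner observed that furthest neighbors tend to have large
mean-centered norm.  We ask how far down the list of $n$ points, sorted by norm,
one must read to meet the \emph{exact} furthest neighbor of a typical query.
When data and queries come from one Gaussian, of any dimension and covariance,
we show that $n^{2/3+o(1)}$ points suffice.  Short candidate lists exist much
more generally.  If an \emph{arbitrary} dataset is perturbed by
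$\mathcal{N}(0,\Sigma)$ noise and queries are Gaussian with covariance at most
$\kappa\Sigma$, then a list of $n^{2\kappa/(2\kappa+1)+o(1)}$ points answers
almost all queries exactly.  The same holds for log-concave data and queries
with condition number $\kappa$.  The list can be found from sample queries.  For
every $\kappa \ge 1$ the exponent is optimal, both for the length of a list and
for the space of any data structure.
\end{abstract}

\section{Introduction}

In {\it furthest neighbor search} we preprocess a reference set so that, given a
query, we can report the reference point at the greatest distance from it.  The
problem arises in recommendation, clustering and dimensionality reduction.  In
high dimensions exact search is hard in the worst case, so nearly all work has
aimed at approximation.

The {\tt DrusillaHash} algorithm of Curtin and Gardner \cite{curtin} rests on an
empirical finding.  Many queries share the same furthest neighbor, and the
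popular points are those far from the mean.  The algorithm therefore keeps one
short list of high-norm points and scans it for every query.  No guarantee is
given for this list, and the variant that does have a guarantee may keep the
whole dataset.

We turn their finding into a quantitative question.  {\it How long must a list
be to contain the exact furthest neighbor of most queries, and does sorting by
norm produce such a list?}  One might expect length $\Omega(n)$ in high
dimensions, where all norms are nearly equal, all distances are nearly equal,
and every point is a vertex of the convex hull.  We prove otherwise:

\begin{itemize}
\item For every Gaussian, the $n^{2/3+o(1)}$ points of largest mean-centered
norm contain the exact answer with probability $1-o(1)$
(Theorem~\ref{thm:norm}).

\item For smoothed worst-case data, and for well-conditioned log-concave data, a
list of $n^{2\kappa/(2\kappa+1)+o(1)}$ points does the same.  Here $\kappa$
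compares the spread of the queries with the randomness of the data
(Theorem~\ref{thm:main}, our main result).

\item These exponents cannot be improved by any list, or even by any data
structure whose size is measured in bits (Theorem~\ref{thm:lower}).
\end{itemize}

The upper bounds, including their $o(1)$ terms, do not depend on the dimension
or on the covariance.

\section{Notation and formal problem description}

The reference set is $S_r = \{p_1,\dots,p_n\} \subset \R^d$, and $\|\cdot\|$ is
the Euclidean norm.  A query $q$ is drawn from a distribution $\mu$,
independently of $S_r$.  We want
\begin{equation}
J = J(q) = \operatorname{argmax}_j \|p_j - q\|.
\end{equation}
Ties have probability zero in all our models.  The {\it weight} of $p_j$ is
$\omega_j = \mu\{q : J(q) = j\}$, the measure of its furthest-point Voronoi
cell.  The weights sum to one.  So if $\omega_J \ge 1/m$ for most queries, then
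a list of at most $m$ points answers most queries.

\begin{definition}
\label{def:model}
Let $\kappa \ge 1$.  An instance is {\it $\kappa$-conditioned} if
$p_1,\dots,p_n,q$ are independent, with densities $e^{-V_1},\dots,e^{-V_n},e^{-W}$
where $V_j, W \in C^2(\R^d)$, and there is a positive definite matrix $H$ such
that everywhere
\[
H/\kappa \preceq \nabla^2 V_j \preceq H \quad (1 \le j \le n),
\qquad H/\kappa \preceq \nabla^2 W .
\]
We write $\theta = 2\kappa/(2\kappa+1)$.
\end{definition}

The matrix $H$ is arbitrary, the points need not be identically distributed, and
nothing is assumed about where they are centered.  There are two main examples.

\begin{itemize}
\item {\it Smoothed data.}  An adversary picks $n$ points, and each receives
independent $\mathcal{N}(0,\Sigma)$ noise, $\Sigma \succ 0$.  The query is a
nondegenerate Gaussian with any mean and with covariance at most $\kappa\Sigma$.
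Here $H = \Sigma^{-1}$.

\item {\it One common distribution.}  Data and query come from a log-concave
density that has condition number $\kappa$ after some linear change of
variables.  Every nondegenerate Gaussian has $\kappa = 1$, so $\theta = 2/3$.
\end{itemize}

Throughout, $n \ge 3$, the failure probability is $\delta \in [1/n,1/2]$, and
\[
L = \ln n, \qquad b = \ln(L/\delta) \le 2L .
\]
The letters $c, C$ denote positive constants that depend at most on $\kappa$ and
may change from line to line.  Note that $e^{C\sqrt{Lb}} = n^{o(1)}$ whenever
$\delta = n^{-o(1)}$.

We use the following standard facts \cite{ledoux,janson,laurent}.  Here
$|\cdot|$ and $\ip{\cdot}{\cdot}$ are the standard norm and inner product of the
coordinates in use.

\begin{description}
\item[(F1)] If $x$ has density $e^{-V}$ with $\nabla^2 V \succeq I/\kappa$ and
$f$ is 1-Lipschitz, then $\operatorname{Var} f(x) \le \kappa$ and
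$\Pr[f(x) - \E f(x) \ge r] \le e^{-r^2/(2\kappa)}$ for $r \ge 0$.

\item[(F2)] Let $\mu$ have such a density, let $0<\eta<1$, and let $A,B$ be
Borel sets at distance at least $\Delta$.  By the Pr\'ekopa--Leindler
inequality, every Borel set containing $(1-\eta)A + \eta B$ has measure at least
\[
\mu(A)^{1-\eta}\mu(B)^{\eta}\exp\big(\eta(1-\eta)\Delta^2/(2\kappa)\big).
\]

\item[(F3)] Let $z$ be standard Gaussian.  Then
$\operatorname{Var} f(z) \le \E|\nabla f(z)|^2$ for locally Lipschitz $f$.  A
quadratic polynomial $Y(z)$ has $(\E|Y|^k)^{1/k} \le (k-1)(\E Y^2)^{1/2}$ for
$k \ge 2$.  For $c_i \in [0,1]$ and $y>0$,
\[
\Pr\Big[\sum c_i(z_i^2-1) > 2\big(y\sum c_i\big)^{1/2} + 2y\Big] \le e^{-y}.
\]
\end{description}

\section{Related work}

Exact search by Voronoi diagrams takes space exponential in the dimension.
Under the strong exponential time hypothesis, even the furthest pair requires
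$n^{2-o(1)}$ time in very slowly growing dimension \cite{williams,chen}.

With approximation factor $c>1$, Indyk \cite{indyk} and Pagh et al.\ \cite{pagh}
answer queries in $\tilde{O}(dn^{1/c^2})$ time, and Banihashem et
al.\ \cite{banihashem} match this for adaptive queries.  Hajiaghayi and
Monemizadeh \cite{hajiaghayi} obtain query exponent $c^2(2-c^2)$ with
near-linear space for $c<\sqrt{2}$.  These results hold for worst-case inputs,
but all of the exponents tend to 1 as $c \to 1$.  Pagh et al.\ also propose a
query-independent ordering as a heuristic, and show that factors below
$\sqrt{2}$ require linear space in the worst case in high dimension.

Smoothed analysis is due to Spielman and Teng \cite{spielman}.  A furthest
neighbor is a vertex of the convex hull, so bounds on the smoothed number of
hull vertices \cite{damerow,devillers} give short lists in fixed dimension.
This route is closed when $d/\ln n \to \infty$, because then all $n$ standard
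Gaussian points are vertices with high probability.

Links between norm and popularity are known for nearest neighbors under the name
{\it hubness} \cite{radovanovic}, and for maximum inner product search under the
name {\it norm bias} \cite{liu}.  The analyses there compare two points at a
time and do not bound the length of a list.  We know of no earlier
dimension-free bound of the form $n^{1-\Omega(1)}$ for exact furthest neighbors,
even for Gaussian data.

Our tools have classical sources.  Section~\ref{sec:norm} uses Cram\'er's
exponential tilting and a counting argument familiar from the random energy
model \cite{derrida}.  Section~\ref{sec:main} uses the Pr\'ekopa--Leindler
inequality in the way Maurey \cite{maurey} did to prove concentration, and
Lemma~\ref{lem:exp} is a change of variables of Cameron--Martin type.  Fitting a
search structure to sample queries is also a known idea; see \cite{cayton}.

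\section{The norm of the furthest neighbor}
\label{sec:norm}

The exponent $2/3$ is easy to guess for standard Gaussians in very high
dimension.  The furthest neighbor maximizes $\|p\|^2 - 2\ip{p}{q}$.  The two
terms are nearly independent Gaussians with variances $2d$ and $4d$.  The best
of $n$ points realizes an event of probability about $1/n$, and the norm, which
has a third of the variance, should account for a factor $n^{-1/3}$.  We show
that no other dimension or covariance is worse.

Center and diagonalize the covariance and discard its kernel, so that
$\Sigma = \operatorname{diag}(\lambda_1 \ge \dots \ge \lambda_d > 0)$.  Write
$p_j = \Sigma^{1/2}g_j$, where $g_j$ has the standard Gaussian law $\gamma$.
Write $q = -\Sigma^{1/2}z$, and for now let $z$ be any fixed vector.  For
$0<t<1/\lambda_1$ put $u_i = t\lambda_i$, $w_i = u_i/(1-u_i)$, and
\begin{align*}
a &= \tfrac12\sum_i \big(w_i - \ln(1+w_i) + u_iw_i^2z_i^2\big), &
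v &= \sum_i u_iw_iz_i^2, \\
N(x) &= \tfrac12\sum_i\big(u_ix_i^2 + \ln(1-u_i)\big), &
Z(x) &= \sum_i u_iz_ix_i - v/2 .
\end{align*}
Up to additive terms that do not depend on $j$, we have
$N(g_j) = \frac{t}{2}\|p_j\|^2$ and $(N+Z)(g_j) = \frac{t}{2}\|p_j-q\|^2$.  Also
$\E_\gamma e^N = 1$, and $\nu = e^{N+Z}\gamma$ is the product of the laws
$\mathcal{N}(w_iz_i, 1+w_i)$.  Under $\nu$, the mean of $N$ is $a$ and
$Z \sim \mathcal{N}(v/2,v)$.  The sum
\[
a + v/2 = \tfrac12\sum_i\big(w_i - \ln(1+w_i) + w_i^2z_i^2\big)
\]
increases continuously from $0$ to $\infty$ with $t$.  Finally,
\begin{equation}
\label{eq:uw}
u_i^2 \le u_iw_i = \frac{w_i^2}{1+w_i} \le 2\big(w_i - \ln(1+w_i)\big).
\end{equation}

\begin{lemma}
\label{lem:tilt}
There are absolute constants $C_0, C_1$ with the following property.  Suppose
$C_0b \le L/2$, choose $t$ so that $a + v/2 = L - C_0b$, and let
$r = C_1\sqrt{Lb}$.  Then with probability at least $1-\delta/4$ over $S_r$,
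\[
N(g_J) \ge a - r \qquad\text{and}\qquad Z(g_J) \ge v/2 - r .
\]
\end{lemma}

\begin{proof}
Let $Y = N + Z - a - v/2$.  We first show that some reference point has $Y>0$.
Under $\nu$ we can write, with $y$ standard Gaussian,
\[
Y = \sum_i \Big(\tfrac12 w_i(y_i^2-1) + w_iz_i\sqrt{1+w_i}\,y_i\Big).
\]
By (\ref{eq:uw}) we have $w_1 - 1 \le u_1w_1 \le 4L$ and
$\E_\nu Y^2 \le 2L(1+w_1) \le CL^2$.  Each $\partial Y/\partial y_i$ is
Gaussian, so $\E_\nu|\nabla_y Y|^4 \le 3(\E_\nu|\nabla_y Y|^2)^2 \le CL^4$.

Since $\E_\nu Y = 0$ and $\E_\nu Y^4 \le 81(\E_\nu Y^2)^2$, H\"older's
inequality shows that $\nu(Y>0)$ and $\nu(Y<0)$ are both at least $c_0 = 1/324$.
Let $\pi = \nu(0<Y<1)$.  If $\pi \le c_0/2$, then $Y$ clipped to $[0,1]$ has
variance at least $c_0^2/2$.  By (F3) and Cauchy--Schwarz this variance is at
most $CL^2\sqrt{\pi}$.  So in every case $\pi \ge cL^{-4}$.  As
$d\gamma/d\nu = n^{-1}e^{C_0b - Y}$, a large enough $C_0$ gives
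\[
n\,\gamma(Y>0) \ge cL^{-4}(L/\delta)^{C_0} \ge \ln(8/\delta).
\]
The index $J$ maximizes $Y(g_j)$, so $Y(g_J)>0$ with probability at least
$1-\delta/8$.

Next, since $v \le 2L$, a large enough $C_1$ gives
\[
n\,\gamma\big(Y>0,\ |Z - v/2| > r\big) \le 2e^{C_0b}e^{-r^2/(4L)} \le \delta/8 .
\]
Hence $Y(g_J)>0$ and $|Z(g_J) - v/2| \le r$ with probability at least
$1-\delta/4$.  These imply both claims. \qed
\end{proof}

We can now bound the position of the furthest neighbor in the order by norm.  As
in \cite{curtin}, norms are measured from the empirical mean $\bar{p}$.

\begin{theorem}
\label{thm:norm}
Let $p_1,\dots,p_n,q$ be independent samples from any Gaussian with nonzero
covariance.  There is an absolute constant $C$ such that, with probability at
least $1-\delta$,
\[
\#\big\{ j : \|p_j - \bar{p}\| \ge \|p_J - \bar{p}\| \big\}
\le n^{2/3}e^{C\sqrt{Lb}} .
\]
\end{theorem}

\begin{proof}
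We may assume that $n$ is large and $C_0b \le L/2$, since otherwise the bound
exceeds $n$.  Now $z$ is standard Gaussian.  Choose $t = t(z)$ as in
Lemma~\ref{lem:tilt}.  The main point is that $a$ is at least about $L/3$.

Let $c_i(t) = \min(u_iw_i,1)$, extended continuously to $[0,1/\lambda_1]$.  These
functions are nondecreasing and do not involve $z$.  For
$k = 1,\dots,\lceil 4L\rceil$, let $t_k$ be the largest parameter with
$\sum_i c_i(t_k) \le k$.  By (F3), with probability at least $1-\delta/4$ we
have $\sum_i c_i(t_k)z_i^2 \le k + C\sqrt{Lb}$ for all these $k$.  Our $t$ has
$\sum_i c_i(t) \le 4L$ by (\ref{eq:uw}).  Taking $k = \lceil\sum_i c_i(t)\rceil$
gives
\[
\sum_i c_i(t)z_i^2 \le \sum_i c_i(t) + C\sqrt{Lb}.
\]
If $u_iw_i>1$ then $w_i>1$, so always $u_iw_i \le c_i(t) + u_iw_i^2$.  With
(\ref{eq:uw}) this yields
\[
v \le 2\sum_i\big(w_i - \ln(1+w_i)\big) + \sum_i u_iw_i^2z_i^2 + C\sqrt{Lb}
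\le 4a + C\sqrt{Lb}.
\]
Since $a + v/2 = L - C_0b$, we get $a \ge L/3 - C\sqrt{Lb}$.  Fix such a $z$.

To handle the empirical mean, put $\epsilon_j = n^{-1}\sum_{i \ne j}\ip{p_j}{p_i}$,
so that
\[
\|p_j - \bar{p}\|^2 = (1-2/n)\|p_j\|^2 - 2\epsilon_j + \|\bar{p}\|^2 .
\]
We have $\E(t\epsilon_j)^2 \le \sum_i u_i^2/n \le 4L/n$.  By the eighth moment
bound in (F3), all $|t\epsilon_j| \le 1$ except with probability
$CL^4/n^3 \le \delta/4$.  On this event and that of Lemma~\ref{lem:tilt}, every
$j$ counted in the theorem has $N(g_j) \ge N(g_J) - 6 \ge a - r - 6$.

Because $\E_\gamma e^N = 1$, the expected number of $j$ with
$N(g_j) \ge a-r-6$ is at most $ne^{-a+r+6}$.  By Markov's inequality the actual
number is at most $4/\delta$ times this, except with probability $\delta/4$.
\qed
\end{proof}

Sorting by norm does not extend to mixtures.  On the line, draw data and queries
from $0.6\,\mathcal{N}(0,1) + 0.4\,\mathcal{N}(n,1)$.  The roughly $0.4n$ points
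of the smaller cluster have the largest mean-centered norms, yet every query
from that cluster has its furthest neighbor in the other one.  A short list
still exists in this example, but we need a different way to choose it.

\section{The algorithm: {\tt Rehearse}}

Algorithm~\ref{alg:rehearse} answers $m$ sample queries by brute force and keeps
the answers.  It needs no description of the distributions.  A point of weight
$\omega$ is missed with probability at most $e^{-m\omega}$, so the analysis
reduces to a lower bound on $\omega_J$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE {\bf Input:} reference set $S_r$, sample queries $q_1,\dots,q_m \sim \mu$,
query set $S_q$
\STATE $F \gets \{p_{J(q_1)},\dots,p_{J(q_m)}\}$
\COMMENT{The rest of $S_r$ may be discarded.}
\FORALL{$q \in S_q$}
  \STATE report $\operatorname{argmax}_{p \in F}\|p-q\|$
\ENDFOR
\end{algorithmic}
\caption{{\tt Rehearse}: a candidate list from sample queries.}
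\label{alg:rehearse}
\end{algorithm}

Setup takes $O(dnm)$ time and each query takes $O(dm)$.  For a single Gaussian,
the list of Theorem~\ref{thm:norm} needs only $O(dn)$ setup time.
Table~\ref{tab:compare} compares the resulting bounds with earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Input & Answer & Search time \\
\hline
Brute force & any & exact & $n$ \\
Projections \cite{indyk,pagh,banihashem} & any & factor $c$ & $n^{1/c^2}$ \\
Filters \cite{hajiaghayi} & any & factor $c<\sqrt2$ & $n^{c^2(2-c^2)}$ \\
Largest norms & Gaussian & exact w.p.\ $1-o(1)$ & $n^{2/3}$ \\
{\tt Rehearse} & $\kappa$-conditioned & exact w.p.\ $1-o(1)$ &
$n^{2\kappa/(2\kappa+1)}$ \\
\hline
\end{tabular}
\vspace*{0.3em}
\caption{Search times, omitting factors $\operatorname{poly}(d)\,n^{o(1)}$.  In
the last two rows the space obeys the same bound.}
\label{tab:compare}
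\end{table}

\section{Guaranteed recall}
\label{sec:main}

We now show that $\omega_J$ is rarely much smaller than $n^{-\theta}$ in a
$\kappa$-conditioned instance.  The idea is to take a point whose cell is too
light and push it slightly outward.  Its cell then grows by a much larger factor
than its density shrinks, unless the point was already in a very unlikely
position.  The expected weights sum to one, so light cells can carry only a
small share of the total.

We begin with a lemma that will control the loss in density.

\begin{lemma}
\label{lem:exp}
Let $x$ have density $e^{-V}$ with $\nabla^2V \preceq I$.  Let
$f(x) = Ax + f_0$, where $A = \operatorname{diag}(\alpha_i)$ with
$0 \le \alpha_i < 1$.  Then
\[
\E\exp\big(\ip{\nabla V(x)}{f(x)} - \tr A - |f(x)|^2\big) \le 1 .
\]
\end{lemma}

\begin{proof}
Put $\sigma_i = \alpha_i/(1-\alpha_i)$ and $g = \nabla V(x)$.  For $y \in \R^d$,
define $\Delta$ by $\Delta_i = (1-\sigma_i)f_i(x) + \sigma_iy_i$.  The affine map
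$x \mapsto x - \Delta$ has determinant
$P = \prod_i(1-\alpha_i)(1+\sigma_i^2)$.  Therefore
\[
1 = P\,\E_x e^{V(x) - V(x-\Delta)} \ge P\,\E_x e^{\ip{g}{\Delta} - |\Delta|^2/2}.
\]
Average over a standard Gaussian $y$.  For fixed $x$ the result is a product over
coordinates, whose $i$th factor (including its share of $P$) is
\[
(1-\alpha_i)\sqrt{1+\sigma_i^2}\;
\exp\Big(\frac{g_i^2}{2} - \frac{(g_i - f_i + \sigma_if_i)^2}{2(1+\sigma_i^2)}\Big).
\]
The prefactor equals $(1 - 2\alpha_i + 2\alpha_i^2)^{1/2} \ge e^{-\alpha_i}$.  By
Cauchy--Schwarz, the exponent is at least
$\frac12\big(g_i^2 - (g_i-f_i)^2 - f_i^2\big) = g_if_i - f_i^2$. \qed
\end{proof}

\paragraph{Coordinates and parameters.}
Choose affine coordinates in which $\E q = 0$, $H = I$, and the original norm is
$\|x\|^2 = \ip{\Lambda x}{x}$ with
$\Lambda = \operatorname{diag}(\lambda_1 \ge \dots \ge \lambda_d > 0)$.  In this
section, then, $\|\cdot\|$ and $|\cdot|$ differ.  The furthest neighbor of $q$
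maximizes the score
\[
\phi(x,q) = \|x-q\|^2 - \|q\|^2 = \|x\|^2 - 2\ip{\Lambda x}{q}.
\]
Set
\[
R = 4\sqrt{\kappa L}, \qquad s = \sqrt{2\kappa\ln(24L/\delta)}, \qquad
\eta = s/R, \qquad \eta' = \eta/(1-\eta).
\]
We assume $n$ is large, so that $\eta \le 1/2$ and $\eta' \le 2\eta \le 1$.  Note
that $s \ge 1$, $s^2 \ge 2b$, and $sR \le C\sqrt{Lb}$.

Fix an index $j$ and all reference points except $x = p_j$.  The function
$M(q) = \max_{i \ne j}\phi(p_i,q)$ is convex.  Define
\[
\Cell(x) = \{q : \phi(x,q) \ge M(q)\}, \qquad h(x) = \mu(\Cell(x)),
\]
so that $h(p_j) = \omega_j$.  Let $M_0$ be the least number with
$\mu(M \le M_0) \ge \delta/4$.

\paragraph{The directions of the push.}
For $0 \le \beta < \infty$ let $D(\beta) = \beta\Lambda(I+\beta\Lambda)^{-1}$,
and let $D(\infty) = I$.  These diagonal matrices increase from $0$ to $I$, and
$\Psi(\beta) = \E|D(\beta)x|^2$ is continuous and strictly increasing on
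$[0,\infty]$.  Choose $0 = \beta_0 < \dots < \beta_K \le \infty$, with
$K \le CL^3$, such that
\[
\Psi(\beta_k) - \Psi(\beta_{k-1}) \le (1+R)^{-4}, \qquad
\Psi(\beta_K) = \min\big(\Psi(\infty),\, \kappa + 9R^2\big).
\]
Write
\[
D_k = D(\beta_k), \qquad \xi_k = D_kx, \qquad
f_k = |\xi_k|^2 + \ip{q}{\xi_k} - s|\xi_k| .
\]
Call the pair $(x,q)$ {\it regular} if both of the following hold:
\begin{itemize}
\item $|\xi_k| \le 5R$, $|\xi_k - \xi_{k-1}| \le 1$ and
$|\ip{q}{\xi_k - \xi_{k-1}}| \le 1$ for $1 \le k \le K$;
\item $f_K \ge 0$ or $\beta_K = \infty$.
\end{itemize}

\begin{lemma}
\label{lem:regular}
We have $\tr D_k^2 \le 10R^2$ for all $k$.  The pair $(p_j,q)$ is regular except
with probability $CL^3n^{-8}$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E[x_i\,\partial_iV_j] = 1$ and
$\E(\partial_iV_j)^2 = \E\,\partial_i^2V_j \le 1$.  Thus $\E x_i^2 \ge 1$, and
$\tr D_k^2 \le \Psi(\beta_k) \le 10R^2$.  Likewise $E = D_k - D_{k-1}$ satisfies
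\[
\tr E^2 \le \E|Ex|^2 \le \Psi(\beta_k) - \Psi(\beta_{k-1}) \le (1+R)^{-4}.
\]
So the mean and the Lipschitz constant of $|Ex|$ are both at most $(1+R)^{-2}$.

We now apply (F1) $O(K)$ times, each time with failure probability at most
$e^{-R^2/(2\kappa)} = n^{-8}$.  We obtain $|Ex| \le 1/(1+R)$, then
$|\ip{q}{Ex}| \le R|Ex| \le 1$, and also
$|\xi_k| \le |\xi_K| \le \sqrt{10}R + R \le 5R$.  If $\beta_K<\infty$, then
$(\E|\xi_K|)^2 \ge \Psi(\beta_K) - \kappa = 9R^2$.  In that case we also obtain
$|\xi_K| \ge 2R$ and $\ip{q}{\xi_K} \ge -R|\xi_K|$, so $f_K \ge 0$. \qed
\end{proof}

The {\it type} of a regular pair is the least $k \ge 1$ such that $f_k \ge 0$ or
$\beta_k = \infty$.  Since $f_0 = 0$, a pair of type $k$ has $f_{k-1} \le 0$.
Let
\[
A_k(x) = \{q \in \Cell(x) : \phi(x,q) \ge M_0 \text{ and } (x,q)
\text{ is regular of type } k\}.
\]
The next lemma is the geometric core of the argument.  In it, $e_1$ is the first
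coordinate vector.

\begin{lemma}
\label{lem:push}
If $A_k(x) \ne \emptyset$, there is $\zeta \in \{0,\pm\sqrt{2sR}\}$ such that
$U = D_kx + \zeta e_1$ satisfies
\begin{equation}
\label{eq:push}
|U| \le 7R, \qquad
h(x + \eta'U) \ge \mu(A_k(x))^{1-\eta}
\exp\Big(\frac{\eta|U|^2}{2\kappa} - Cs^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $A = A_k(x)$ and $\xi = \xi_k$, and let
\[
B = \big\{q_0 : M(q_0) \le M_0,\ \ |\ip{\xi}{q_0}| \le s|\xi|,\ \
\ip{\Lambda\xi}{q_0} \le s|\Lambda\xi|\big\}.
\]
By (F1), $\mu(B) \ge \delta/4 - 3e^{-s^2/(2\kappa)} \ge \delta/8 \ge e^{-s^2}$.
We will apply (F2) to $A$ and $B$.

First we bound the distance $\Delta$ between them.  For $q \in A$, regularity
and $f_{k-1} \le 0$ give $-\ip{q}{\xi} \ge |\xi|^2 - (s+2)|\xi| - 1$.  If
$|\xi| \ge 1$, it follows that $\ip{q_0 - q}{\xi}/|\xi| \ge |\xi| - 5s$ for all
$q_0 \in B$.  So $\Delta \ge |\xi| - 5s$, and this is trivially true if
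$|\xi|<1$.  Since $|\xi| \le 5R$,
\begin{equation}
\label{eq:dist}
(1-\eta)\Delta^2 \ge |\xi|^2 - 75sR .
\end{equation}

Next take $q \in A$ and $q_0 \in B$, and let $q' = (1-\eta)q + \eta q_0$.  By
convexity,
\begin{equation}
\label{eq:convex}
M(q') \le (1-\eta)M(q) + \eta M_0 \le \phi(x,q).
\end{equation}
Put $x' = x + \eta'\xi$ and $y = x - \xi$.  Then $(1-\eta)x' = x - \eta y$ and
$\ip{\Lambda x}{\xi} \ge 0$.  Expanding the scores and using $\eta' \ge \eta$,
\begin{align*}
\frac{\phi(x',q') - \phi(x,q)}{2\eta}
&\ge \ip{\Lambda x}{\xi} + \ip{\Lambda y}{q} - \ip{\Lambda x'}{q_0} \\
&= \ip{\Lambda y}{\xi + q - q_0} + \|\xi\|^2 - (1+\eta')\ip{\Lambda\xi}{q_0}.
\end{align*}
The first term on the last line is nonnegative.  Indeed, if $\beta_k = \infty$
then $y = 0$.  Otherwise $\Lambda y = \xi/\beta_k$, and the term is at least
$f_k/\beta_k \ge 0$.  As $|\Lambda\xi| \le \sqrt{\lambda_1}\|\xi\|$, we conclude
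from (\ref{eq:convex}) that
\begin{equation}
\label{eq:gain}
\phi(x',q') - M(q') \ge 2\eta\|\xi\|\big(\|\xi\| - 2s\sqrt{\lambda_1}\big).
\end{equation}

Suppose $|\ip{\xi}{e_1}| \ge 2s$.  Then $\|\xi\| \ge 2s\sqrt{\lambda_1}$, so
(\ref{eq:gain}) shows that $\Cell(x')$ contains $(1-\eta)A + \eta B$.  Now (F2)
and (\ref{eq:dist}) give (\ref{eq:push}) with $\zeta = 0$.

Suppose instead that $|\ip{\xi}{e_1}| < 2s$.  The right side of (\ref{eq:gain})
is always at least $-2\eta s^2\lambda_1$.  The two points
$x' \pm \eta'\sqrt{2sR}\,e_1$ have average score at $q'$ equal to
\[
\phi(x',q') + 2\eta'^2sR\lambda_1 \ge \phi(x',q') + 2\eta s^2\lambda_1 \ge M(q').
\]
So their two cells together cover $(1-\eta)A + \eta B$, and one of them has at
least half the measure given by (F2).  Take the corresponding $\zeta$.  Then
$|U|^2 \le |\xi|^2 + 4s\sqrt{2sR} + 2sR \le |\xi|^2 + 8sR$, and (\ref{eq:push})
again follows from (\ref{eq:dist}). \qed
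\end{proof}

These lemmas combine to give our main result.

\begin{theorem}
\label{thm:main}
For every $\kappa \ge 1$ there is a constant $C$ such that every
$\kappa$-conditioned instance, in every dimension, satisfies
\[
\Pr\Big[\omega_J < n^{-\theta}e^{-C\sqrt{Lb}}\Big] \le \delta,
\qquad \theta = \frac{2\kappa}{2\kappa+1}.
\]
The probability is over the reference set and the query.
\end{theorem}

\begin{proof}
For any $\omega$ we have $\Pr[\omega_J<\omega] \le n\omega$, so bounded $n$ is
handled by enlarging $C$.  Let $n$ be large, and put
$\omega_* = n^{-\theta}e^{-C'sR}$, with $C'$ chosen below.  It suffices to show
$\Pr[\omega_J<\omega_*] \le \delta$.  The objects above are defined separately
for each $j$, and we suppress that index.

We first discard two events.  Let $M_0^*$ be the lower $\delta/4$-quantile of
$\max_i\phi(p_i,q)$ given $S_r$.  This maximum dominates $M$, so
$M_0 \le M_0^*$ for every $j$.  Hence the probability that $\phi(p_J,q)$ is below
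the value $M_0$ belonging to $J$ is at most $\delta/4$.  By
Lemma~\ref{lem:regular}, the probability that some pair $(p_j,q)$ is not regular
is at most $\delta/4$.  Therefore
\begin{equation}
\label{eq:sum}
\Pr[\omega_J<\omega_*] \le \frac{\delta}{2} +
\sum_j\sum_k \E\big[\mu(A_k(p_j))\,\mathbf{1}\{h(p_j)<\omega_*\}\big].
\end{equation}

Fix $j$, the other reference points, $k$, and one of the three values of $\zeta$.
Let $\rho = e^{-V_j}$, and define
\[
U(x) = D_kx + \zeta e_1, \quad T(x) = x + \eta'U(x), \quad
G(x) = \ip{\nabla V_j(x)}{U(x)} - \tr D_k .
\]
Let $X$ be the set of $x$ that satisfy $h(x)<\omega_*$ and (\ref{eq:push}) for
this $\zeta$.  By Lemma~\ref{lem:push}, the three sets $X$ contain every $x$ that
contributes to the $(j,k)$ term of (\ref{eq:sum}).  We bound
$\int_X\mu(A_k(x))\rho(x)\,dx$ in two parts.

First consider the $x$ with $G > |U|^2/(2\kappa) + \theta L$.  Apply
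Lemma~\ref{lem:exp} with $f = U/(2\kappa)$.  By Markov's inequality these $x$
have probability at most $e^{-\theta L/(2\kappa)} = n^{\theta-1}$.  Since
$\mu(A_k(x)) \le h(x)<\omega_*$, they contribute at most $e^{-C'sR}/n$.

Now consider the remaining $x \in X$.  From $\nabla^2V_j \preceq I$ and
$\ln(1+y) \ge y - y^2/2$ for $y \ge 0$,
\[
\ln\frac{\rho(x)}{\rho(T(x))\det(I+\eta'D_k)}
\le \eta'G + \frac{\eta'^2}{2}\big(|U|^2 + \tr D_k^2\big)
\le \frac{\eta|U|^2}{2\kappa} + \eta\theta L + Cs^2 .
\]
The last step uses $\eta' - \eta \le 2\eta^2$, and that $|U|^2$, $\tr D_k^2$ and
$L$ are all at most $CR^2$.  On the other hand, (\ref{eq:push}) and
$\mu(A_k(x))<\omega_*$ give
\[
\mu(A_k(x)) \le \omega_*^{\eta}\,h(T(x))
\exp\Big(-\frac{\eta|U|^2}{2\kappa} + Cs^2\Big).
\]
When we multiply these two bounds the terms in $|U|^2$ cancel, and
$\omega_*^\eta e^{\eta\theta L} = e^{-C's^2}$.  Thus
\[
\mu(A_k(x))\rho(x) \le e^{-(C'-C)s^2}\,h(T(x))\,\rho(T(x))\det(I+\eta'D_k).
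\]
The map $T$ is an affine bijection with determinant $\det(I+\eta'D_k)$.  So these
$x$ contribute at most $e^{-(C'-C)s^2}\int h\rho$.

Finally, average over the other reference points and sum over $j$, $k$ and
$\zeta$.  The average of $\int h\rho$ is $\E\omega_j$, and $\sum_j\E\omega_j = 1$.
The double sum in (\ref{eq:sum}) is therefore at most
\[
CL^3\big(e^{-C'sR} + e^{-(C'-C)s^2}\big).
\]
Here $C$ does not depend on $C'$, and $sR \ge s^2 \ge 2\ln(L/\delta)$.  So this
is at most $\delta/2$ when $C'$ is large enough. \qed
\end{proof}

The guarantee for the algorithm follows, and it tolerates clustered queries.

\begin{corollary}
\label{cor:alg}
Let $\mu$ be a mixture of $l$ distributions, each of which forms a
$\kappa$-conditioned instance with $S_r$.  With
$m = \lceil l\,n^{\theta}e^{C\sqrt{Lb}}\rceil$, {\tt Rehearse} returns the exact
furthest neighbor of a fresh query with probability at least $1-2\delta$.
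\end{corollary}

\begin{proof}
Let $\pi_i$ be the mixture weights, and let $\omega$ be the threshold in
Theorem~\ref{thm:main}.  Given that the query comes from component $i$, its
furthest neighbor has weight at least $\pi_i\omega$ under $\mu$, except with
probability $\delta$.  So the algorithm fails with probability at most
$\delta + \sum_i\pi_ie^{-m\pi_i\omega} \le \delta + l/(m\omega)$.  It suffices
that $m \ge l/(\delta\omega)$, and $1/\delta \le e^{\sqrt{2Lb}}$. \qed
\end{proof}

For example, suppose data and queries come from a mixture of $l$ Gaussians with
a common nondegenerate covariance and arbitrary means.  Conditioning on the
component of each reference point shows that $l\,n^{2/3+o(1)}$ candidates
suffice.

Theorem~\ref{thm:main} also accounts for the repeated answers that Curtin and
Gardner noted.  Draw $S_r$ from one distribution with condition number $\kappa$,
and use each point as a query against the others.  After any one point is
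deleted, the weight of $p_j$ is at most the measure of the queries for which
$p_j$ is first or second in $S_r$.  These measures sum to 2.  Applying the
theorem to each set of $n-1$ points, the expected number of distinct furthest
neighbors is at most $2n^\theta e^{C\sqrt{Lb}} + \delta n$.  With
$\delta = n^{-c}$ for small $c$, this is $O(n^{1-c})$.

Some randomness in the data is necessary.  If $p_j = \sqrt{n}\,e_j \in \R^n$ and
$q$ is standard Gaussian, every weight is $1/n$.  After standard Gaussian noise
is added to the same points, $n^{2/3+o(1)}$ of them carry almost all the weight.
The result is also special to furthest neighbors, through the convexity used in
(\ref{eq:convex}).  For Gaussian points on a line, every {\it nearest} neighbor
cell has measure $O(\ln n/n)$ with high probability.

\section{Lower bounds}

It remains to show that the exponent is correct.  By a data structure with $m$
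bits we mean a possibly randomized encoding of $S_r$ in $m$ bits, together with
a procedure that maps the encoding and a query to an index.  Running time is
unrestricted.

\begin{theorem}
\label{thm:lower}
Fix $\kappa \ge 1$ and $0<\epsilon<\theta$, and let $n \to \infty$ with
$d/\ln n \to \infty$.  Consider the $\kappa$-conditioned instance
$p_j \sim \mathcal{N}(0,I_d)$, $q \sim \mathcal{N}(0,\kappa I_d)$.
\begin{enumerate}
\item[(i)] Any list of at most $n^{\theta-\epsilon}$ points, chosen without
seeing $q$, contains $p_J$ with probability $o(1)$.
\item[(ii)] Any data structure with at most $n^{\theta-\epsilon}$ bits returns
$J$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:tilt} with $\Sigma = I$, $z = -q$ and $\delta = 1/L$, so that
$r = o(L)$.  All $u_i$ equal one value $u$, and all $w_i$ equal one value $w$.
With probability $1-o(1)$ we have $|z|^2 \sim \kappa d$, and $|p_j|^2 \sim d$
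uniformly in $j$.  Since $d(w - \ln(1+w)) \le 2L$, we have $u \sim w \to 0$.
Hence
\[
L \sim a + v/2 \sim (1+2\kappa)w^2d/4, \qquad
v \sim \kappa w^2d \sim 2\theta L, \qquad a \sim (1-\theta)L .
\]

For (i), the bound on $Z$ says that $u\ip{z}{p_J} \ge v - r$.  So with
probability $1-o(1)$,
\[
\frac{\ip{z}{p_J}}{\sqrt{\kappa}\,|p_J|} \ge (1-o(1))\sqrt{2\theta L}.
\]
Given $S_r$ and the list, the same ratio for any one listed point is standard
normal.  It reaches this level with probability $n^{-\theta+o(1)}$.  A union
bound over the list proves (i).

For (ii), define $\tau$ by $\gamma(|x| \ge \tau) = n^{-(1-\theta)/2}$, and call
$j$ {\it large} if $|p_j| \ge \tau$.  The set $\{N \ge a-r\}$ is the exterior of
a centered ball and has $\gamma$-measure at most $e^{-a+r} = n^{\theta-1+o(1)}$.
So $J$ is large with probability $1-o(1)$.  Also
$\omega_J \le n^{-\theta+\epsilon/2}$ with probability $1-o(1)$, by (i) applied
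to the list of points of greater weight.

Suppose a data structure succeeds with probability at least $4c>0$ for
infinitely many $n$.  Fix its random bits so that this remains true.  Ask
$m = \lceil n^{\theta-\epsilon}\rceil$ independent queries.  Call a query {\it
useful} if it is answered correctly, and its answer is large and has weight at
most $n^{-\theta+\epsilon/2}$.  The expected number of useful queries is at least
$(4c-o(1))m$.  The expected number of pairs of useful queries with the same
answer is at most $m^2n^{-\theta+\epsilon/2} = o(m)$.  So the number of distinct
large indices returned has mean at least $3cm$, and it is at least $cm$ with
probability at least $2c$.

Now fix the queries and any one value of the encoding.  This fixes a set of at
most $m$ answers.  The probability over $S_r$ that at least $cm$ of them are
large is at most $2^mn^{-cm(1-\theta)/2}$.  A union bound over the at most $2^m$
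encodings still gives $o(1)$, which is a contradiction. \qed
\end{proof}

Part (i) applies to the tables of {\tt DrusillaHash} and to the points stored by
the projection method of \cite{pagh}.  For exact answers on high-dimensional
standard Gaussian data, no rule for choosing candidates has a better exponent
than sorting by norm.

\section{Conclusion}

We have shown that the concentration of furthest neighbors on few points holds
in every dimension, and we have found its exponent.  It is $2/3$ for Gaussians,
where the points of largest norm attain it.  It is $2\kappa/(2\kappa+1)$ for
smoothed and well-conditioned instances, where sample queries find a suitable
list.

The guarantees are for random queries, and an answer comes with no certificate
that it is exact.  We have not optimized the constant in $e^{C\sqrt{Lb}}$ and
make no claim about performance at practical sizes.  Two questions remain open.
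We do not know how well sorting by norm does on well-conditioned distributions
that are not Gaussian.  And Theorem~\ref{thm:lower} bounds space, so a structure
that does more than scan a list might answer exact queries faster.

\end{document}
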